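# Spot Volatility from the Option Term Structure: Minimax Rates and When They Are Parametric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately spot diffusive variance can be recovered from noisy option prices with finitely many maturities, recorded at one instant on a wide log-strike grid of mesh $\Delta$. The price is an Itô semimartingale whose jumps are unspecified apart from an activity bound $r<2$ and moment and short-time conditions. Quote errors are independent and essentially proportional to the price. If all maturities have the same order of magnitude, no estimator improves polynomially on the worst-case error $\Delta^{(2-r)/(5-2r)}$. We pass this barrier by measuring jump variance from the wings of the shortest maturity and total variance from much longer ones. For Gaussian errors, any convex class of forward variance curves and any fixed number of maturities in $[\Delta^3,1]$, we determine the minimax risk up to constants. Suppose that the forward variance curve is an exponential polynomial with unknown bounded exponents, as in affine models, and that $r\le 3/2$. Then one sufficiently short maturity and finitely many suitable fixed ones give the rate $\sqrt\Delta$, which cannot be improved even in the Black–Scholes model. The threshold $3/2$ is sharp. We also prove a feasible central limit theorem for linear versions of the estimator.

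*Keywords and phrases:* Itô semimartingale, jumps, minimax risk, nonparametric inference, options, spot volatility, variance term structure.

## 1. Introduction

Options close to expiry reveal the current volatility of an asset without a model for its dynamics. Todorov [17] turned this into an estimator. With time to maturity $T$, log-strike mesh $\Delta$ and jump activity at most $r\le1$, its error has order

$$\frac{\sqrt\Delta}{T^{1/4}}+T^{1-r/2}.\tag{1.1}$$

The first term comes from the errors in the quotes, and [17] shows that for one maturity it is optimal up to a logarithm. The second comes from the jumps. Shortening the maturity suppresses the jumps, but it also leaves fewer strikes near the money. The best compromise is $\Delta^{(2-r)/(5-2r)}$, whereas a fully specified model can be fitted at the rate $\sqrt\Delta$ [1]. Is this gap the cost of leaving the jumps unspecified?

We show that it is not. Spot diffusive variance is total variance minus jump variance, and these two quantities are best measured at very different maturities. Jump variance can be read from the wings of the shortest maturity. There the prices, and hence their errors, are small, and the factor $T^{-1/4}$ does not arise. Total variance is priced exactly by the log contract at every maturity, whatever the jumps and the leverage effect may be. It can therefore be measured at long maturities, where many strikes are informative, and carried to the short end along the forward variance curve.

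Our main result is that this division of the problem is rate-optimal. Let $T$ be the shortest of a fixed number of maturities in $[\Delta^3,1]$, and let the forward variance curve lie in a given convex class. Under the assumptions of Section 3.2, with Gaussian errors and any $r\in[0,2)$, the minimax root mean squared error is, up to constants,

$$\omega+\Big(\Delta\vee\sqrt{T\ln(e/T)}\Big)^{2-r}.\tag{1.2}$$

Here $\omega$ is the modulus for extrapolating the forward variance curve to maturity zero, and it does not involve the jumps. The second term is the variance carried by jumps too small to be seen at the shortest maturity. The upper bound does not need convexity or Gaussian errors.

Table 1 gives the resulting exponents. The first column is a barrier that we prove for all estimators using maturities of a single order of magnitude. It holds already for Lévy processes. The remaining columns are attained with suitable maturities, and no choice of a fixed number of maturities improves them.

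**Table 1.** *Exponent $a$ in the error rate $\Delta^a$.*

| Activity | One maturity scale | Lipschitz curve | $\beta$-Hölder curve | Exponential polynomial curve |
|---|---|---|---|---|
| $r=0$ | $2/5$ | $2/5$ | $\frac{2\beta}{4\beta+1}$ | $1/2$ |
| $r=1$ | $1/3$ | $2/5$ | $\frac{2\beta}{4\beta+1}$ | $1/2$ |
| $r=3/2$ | $1/4$ | $2/5$ | $\frac{2\beta}{4\beta+1}$ | $1/2$ |
| $r<2$ | $\frac{2-r}{5-2r}$ | $\frac25\wedge(2-r)$ | $\frac{2\beta}{4\beta+1}\wedge(2-r)$ | $\frac12\wedge(2-r)$ |

The last column covers the forward variance curves of affine and polynomial models [9, 11] with unknown parameters. Only this one curve is restricted. The jump measure is left nonparametric and may have infinite variation.

Some restriction on the curve is indispensable: for $\beta$-Hölder curves the barrier is passed if and only if $\beta>1-r/2$. This matters in applications, because implied volatility term structures in calendar time can be irregular at the shortest tenors [2]. Our results are asymptotic, and we do not examine finite-sample performance.

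The paper is related to three lines of work. The first is option-based spot volatility estimation. Closest to us are [17] and Todorov and Zhang [19]. The latter combine two maturities of the same order to cancel bias terms, and they further correct for small jumps. Such corrections can do better than the first column on subclasses with more structured jumps, but not uniformly over the class studied here. Chong and Todorov [7, 8] extend the approach to rough volatility and to volatility of volatility.

The second line recovers jumps from short-dated options. The different orders of at-the-money and out-of-the-money prices were used in [6], and the strike scale $\sqrt{T\ln(1/T)}$ was studied in [14]. Lévy densities and tail jump variation are estimated in [16, 18]. Our jump portfolio is the complement of a truncated variance of the kind used in [13, 17].

The third line is minimax theory. In exponential Lévy models with one fixed maturity, the optimal rate for the volatility is logarithmic [3]. For $r\le3/2$, adding one sufficiently short maturity makes it parametric in our setting. The idea of hiding variance in small jumps comes from Jacod and Reiß [12], and the modulus $\omega$ follows Donoho and Liu [10]. To our knowledge, the use of separated maturity scales, the rates it yields and the characterization (1.2) are new.

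Section 2 explains the two portfolios. Section 3 gives the estimator, its rate and a central limit theorem (CLT). Section 4 treats the minimax risk, and Section 5 contains the proofs.

## 2. Option Portfolios on Two Maturity Scales

We call the observation time $0$ and condition on the information available then. Interest rates and dividends are zero. The price $X$ is a positive martingale under the risk-neutral measure $\mathbb Q$, with $X_0=1$. Put $\phi(z)=2(e^z-1-z)$. The log-price $x=\ln X$ follows

$$x_s=-\frac12\int_0^s(V_u+J_u)\,du+\int_0^s\sqrt{V_u}\,dW_u+\int_0^s\!\!\int z\,\widetilde\mu(du,dz),\qquad J_u=\int\phi(z)\,\nu_u(dz).\tag{2.1}$$

Here $W$ is a Brownian motion, and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_u(dz)\,du$. We want to estimate $V_0$. The out-of-the-money option with maturity $\tau$ and log-strike $k$ has price

$$\kappa_\tau(k)=\begin{cases}\mathbb E^{\mathbb Q}(e^k-X_\tau)^+,&k\le0,\\ \mathbb E^{\mathbb Q}(X_\tau-e^k)^+,&k>0.\end{cases}$$

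The *forward variance curve* is $\xi(s)=\mathbb E^{\mathbb Q}(V_s+J_s)$. For any curve $g$ we write $\overline g(\tau)=\tau^{-1}\int_0^\tau g(s)\,ds$. Fubini's theorem and (2.1) give the log contract identity [5, 15]

$$2\int e^{-k}\kappa_\tau(k)\,dk=\mathbb E^{\mathbb Q}\phi(x_\tau)=\tau\,\overline\xi(\tau).\tag{2.2}$$

This is our first portfolio. It involves no short-maturity approximation.

For the second, fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$f_h(z)=\phi(z)\chi(z/h),\qquad g_h=\phi-f_h.$$

The payoff $g_h$ is spanned by options with $|k|\ge h$. If $h$ is a large multiple of $\sqrt{T\ln(e/T)}$, the diffusion rarely reaches these strikes by time $T$. We will show that $T^{-1}\mathbb E^{\mathbb Q}g_h(x_T)$ is then close to $J_0$. The estimator rests on the identity $V_0=\xi(0)-J_0$.

## 3. Nonparametric Volatility Estimation from Several Maturities

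### 3.1. The Observation Scheme

The maturities are $T=T_1<\dots<T_m\le1$, and the log-strikes are $k_1<\dots<k_N$. The number $m$ is fixed, while the maturities may depend on the mesh $\Delta$. We observe

$$\widehat\kappa_{ij}=\kappa_{T_i}(k_j)+\epsilon_{ij}.$$

Expectation over the errors is denoted by $\mathbb E$. We write

$$\ell(s)=\ln(e/s),\qquad H(s)=\sqrt{s\,\ell(s)},\qquad h_0=\Delta\vee H(T),\qquad n_i=1\vee\frac{\sqrt{T_i}}{\Delta}.$$

Thus $n_i$ measures the number of strikes near the money at maturity $T_i$.

### 3.2. Assumptions

Fix $r\in[0,2)$, $R\ge3$, $\rho\ge2$, $p>0$ and $\eta\in(0,1]$. Let $\Xi$ be a set of continuous functions from $[0,1]$ to $[1/\rho,\rho]$ that contains all constants in this range. Put

$$\Gamma_s=\int\big(|z|^r\vee\phi(z)\big)\,\nu_s(dz),\qquad\text{and, if } r<1,\qquad b_s=\int(e^z-1)\,\nu_s(dz).$$

**A1.** *For $s\in[0,1]$, we have $\mathbb E^{\mathbb Q}(V_s^2+\Gamma_s^2)\le R$ and $\mathbb E^{\mathbb Q}[e^{p|x_s|}\phi(x_s)]\le Rs$.*

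**A2.** *The process $V$ is right-continuous at $0$, and for $s\in(0,1]$,*

$$\mathbb E^{\mathbb Q}(V_s-R)^++|\mathbb E^{\mathbb Q}J_s-J_0|\le R\,H(s)^{2-r}.$$

*If $r<1$, then also $\mathbb E^{\mathbb Q}|b_s-b_0|\le Rs^{(1-r)/2}$.*

**A3.** *The curve $\xi$ belongs to $\Xi$.*

**A4.** *We have $\eta\Delta\le k_j-k_{j-1}\le\Delta$ for all $j$, and $(-k_1)\wedge k_N\ge p^{-1}\ln(1/\Delta)$.*

**A5.** *The errors are independent and centered, and $\mathbb E\epsilon_{ij}^4\le R\varsigma_{ij}^4$, where*

$$\varsigma_{ij}=\kappa_{T_i}(k_j)+T_ie^{-2|k_j|}.$$

We denote by $\mathcal G(\Xi)$ the class of models satisfying A1–A3.

Assumption A1 bounds the jump activity by $r$ and imposes moments. Assumption A2 asks for no smoothness of the volatility path. Its bound on $V$ holds, for large $R$, if $V$ is bounded or if $\mathbb E^{\mathbb Q}|V_s-V_0|^q=O(s)$ for some $q\ge1$. Its conditions on the jumps hold, for example, if $\nu_s$ is a linear combination of fixed Lévy measures with finite $\int(|z|^r\vee\phi)\,d\nu$, and each coefficient $Y$ satisfies $|\mathbb E^{\mathbb Q}Y_s-Y_0|+\mathbb E^{\mathbb Q}(Y_s-Y_0)^2=O(s)$.

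Assumption A5 includes the proportional errors of [17]. It also allows a small additive floor, which is no larger than the floor used for the lower bound in [17].

Throughout, $\Delta$ is sufficiently small. This threshold and the positive constants $c$ and $C$ depend only on $r,R,\rho,p,\eta,m,\chi$ and on any further quantities that a statement holds fixed.

### 3.3. Construction of the Estimator and its Rate of Convergence

For a payoff $g$ and $1<j<N$, define the portfolio weights

$$a_j(g)=\frac{g(k_{j+1})-g(k_j)}{e^{k_{j+1}}-e^{k_j}}-\frac{g(k_j)-g(k_{j-1})}{e^{k_j}-e^{k_{j-1}}}.$$

The feasible versions of the two portfolios are

$$\widehat Q_i=\frac1{T_i}\sum_{j=2}^{N-1}a_j(\phi)\,\widehat\kappa_{ij},\qquad \widehat J=\frac1T\sum_{j=2}^{N-1}a_j(g_h)\,\widehat\kappa_{1j},$$

where the cutoff satisfies

$$12\sqrt R\,h_0\le h\le1.\tag{3.1}$$

For $v\in\mathbb R^m$ put $\|v\|^2=\sum_in_iv_i^2$, and identify $\overline g$ with the vector $(\overline g(T_i))_{i\le m}$. Let $\widehat Q^c$ be the vector of the $\widehat Q_i$ clipped to $[0,\rho]$. Choose $\widehat\xi\in\Xi$ that minimizes $g\mapsto\|\overline g-\widehat Q^c\|$ over $\Xi$ to within $1$. A measurable choice exists because $\Xi\subset C[0,1]$ is separable. Our estimator is

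$$\widehat V=\widehat\xi(0)-\widehat J.$$

It does not depend on $r$. The difficulty of the extrapolation step is measured by

$$\omega=\sup_{\xi^0,\xi^1\in\Xi}\frac{|\xi^1(0)-\xi^0(0)|}{1\vee\|\overline{\xi^1}-\overline{\xi^0}\|}.\tag{3.2}$$

**Theorem 1.** *Suppose A1–A5 and (3.1) hold. Then*

$$\mathbb E(\widehat J-J_0)^2\le C\big(\sqrt\Delta+h^{2-r}\big)^2,\qquad \mathbb E(\widehat V-V_0)^2\le C\big(\omega+h^{2-r}\big)^2.$$

We evaluate $\omega$ for two classes of curves with values in $[1/\rho,\rho]$. In both corollaries we take $h=12\sqrt R\,h_0$ and assume $h\le1$.

Let $\Xi_d$ consist of the curves that solve $\Pi(d/ds)\xi=0$ for some real monic polynomial $\Pi$ of degree $d$ whose roots have modulus at most $\rho$. The polynomial is not assumed known. If $V+J$ is an affine function of $q$ integrable factors with affine drift and true martingale noise, the curve solves such an equation with $d=q+1$ and $\rho$ large. For the simulation model of [17], $d=2$.

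**Corollary 1.** *Suppose A1–A5 hold with $\Xi=\Xi_d$, and the maturities include $2d$ distinct fixed points of $(0,1/(3d\rho)]$. Then*

$$\mathbb E(\widehat V-V_0)^2\le C\big(\sqrt\Delta+h_0^{2-r}\big)^2.$$

*In particular, if $r\le3/2$ and $T\ell(T)\le\Delta^{1/(2-r)}$, then $\mathbb E(\widehat V-V_0)^2\le C\Delta$. If the class is restricted to polynomials with real roots, the $2d$ fixed maturities may lie anywhere in $(0,1]$.*

For $\beta>0$ put $d=\lceil\beta\rceil$. Let $\Xi^\beta$ consist of the curves with $|\xi^{(d-1)}(s)-\xi^{(d-1)}(t)|\le\rho|s-t|^{\beta-d+1}$ on $[0,1]$.

**Corollary 2.** *Suppose A1–A5 hold with $\Xi=\Xi^\beta$, and the maturities include $\tau,2\tau,\dots,d\tau$ with $\tau=\Delta^{2/(4\beta+1)}$. Then*

$$\mathbb E(\widehat V-V_0)^2\le C\big(\Delta^{2\beta/(4\beta+1)}+h_0^{2-r}\big)^2.$$

For a Lipschitz curve, two maturities therefore give the rate $\Delta^{2/5}$ for every $r\le8/5$. The bound (1.1) reaches this rate only for $r=0$.

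### 3.4. Feasible CLT

For inference we extrapolate linearly. Given deterministic weights $w_2,\dots,w_m$, set

$$\widehat V^w=\sum_{i=2}^mw_i\widehat Q_i-\widehat J,\qquad v^2=\sum_{i=2}^m\frac{w_i^2\,\Delta}{\sqrt{T_i}}.$$

Put $Y_{ij}=e^{-k_j}\widehat\kappa_{ij}$. Then $\widehat V^w=\sum_{i,j}c_{ij}Y_{ij}$, where $c_{1j}=-e^{k_j}a_j(g_h)/T$ and $c_{ij}=w_ie^{k_j}a_j(\phi)/T_i$ for $i\ge2$. Let $j'$ be the next strike away from the money: $j'=j+1$ if $k_j>0$, and $j'=j-1$ otherwise. The variance estimator is

$$\widehat{\mathrm{Avar}}=\sum_{i,j}c_{ij}^2\,Y_{ij}(Y_{ij}-Y_{ij'}).$$

**Theorem 2.** *Fix a model satisfying A1–A3 with $V_0>0$. Let $\Delta\to0$ under A4, A5 and (3.1), and suppose $\mathbb E\epsilon_{ij}^2\ge\kappa_{T_i}(k_j)^2/R$. Assume that $\sum_i|w_i|$ is bounded away from zero, that $\Delta^2/T_2\to0$, and that*

$$h^{2-r}+\Big|\sum_{i=2}^mw_i\overline\xi(T_i)-\xi(0)\Big|=o(v).\tag{3.3}$$

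*Then $\widehat V^w-V_0=O_p(v)$ and*

$$\frac{\widehat V^w-V_0}{|\widehat{\mathrm{Avar}}|^{1/2}}\ \xrightarrow{\ \mathcal L\ }\ N(0,1).$$

For example, let $x$ be a Lévy process with $r<3/2$. Take one fixed maturity $T_2$, the weight $w_2=1$, and $T$ short enough that we can choose $h^{2-r}=o(\sqrt\Delta)$. Then $\widehat Q_2-\widehat J$ satisfies a CLT at the rate $\sqrt\Delta$. The same holds whenever $\xi$ lies in a known linear space and the weights reproduce $\xi(0)$ on that space from fixed maturities.

## 4. Minimax Risk for Recovering Volatility from the Option Term Structure

We now specialize to

$$\epsilon_{ij}=\varsigma_{ij}Z_{ij},\qquad Z_{ij}\ \text{i.i.d. } N(0,1).\tag{4.1}$$

For a class $\mathcal G$ of models, define

$$\mathcal R(\mathcal G)=\inf_{\widetilde V}\sup_{\mathcal G}\big(\mathbb E(\widetilde V-V_0)^2\big)^{1/2},$$

where the infimum is over all estimators based on the quotes. Let $\mathcal G^L$ be the class of Lévy models in $\mathcal G(\Xi)$, and let $\mathcal G^{BS}\subset\mathcal G^L$ be the class of Black–Scholes models in it. Neither depends on $\Xi$.

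**Theorem 3.** *Suppose A4 and (4.1) hold, $T\ge\Delta^3$, and $R$ exceeds a constant depending on $r,\rho,p$.*

*(i) If $\Xi$ is convex, then*

$$c\,\big(\omega+h_0^{2-r}\big)\le\mathcal R(\mathcal G(\Xi))\le C\,\big(\omega+h_0^{2-r}\big).$$

*(ii) We have*

$$\mathcal R(\mathcal G^{BS})\ge c\Big(\sum_in_i\,\ell(T_i)^{5/2}\Big)^{-1/2},$$

*and in particular $\mathcal R(\mathcal G^{BS})\ge c\sqrt\Delta$.*

*(iii) For each fixed $\iota\in\big(0,\frac{2-r}{5-2r}\big)$,*

$$\mathcal R(\mathcal G^L)\ge c\,\big(h_0\wedge\Delta^{\iota+1/(5-2r)}\big)^{2-r}\ge c\,\Delta^{2-r}.$$

*The constants do not depend on the maturities or on $\Xi$.*

Part (ii) adapts Theorem 5 of [17] to several maturities. Part (iii) shows that the jump term in (1.2), including its logarithm, is already present in Lévy models when $T$ is polynomially smaller than $\Delta^{2/(5-2r)}$. This covers the whole range of the CLT in [17]. For larger $T$, our proof of (i) obtains that term from the time variation of the jump intensity that A2 allows.

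**Corollary 3.** *Assume the setting of Theorem 3.*

*(a) Fix $K\ge1$ and $\iota>0$. If $T_m\le KT_1$, then $\mathcal R(\mathcal G^L)\ge c\,\Delta^{\iota+(2-r)/(5-2r)}$.*

*(b) For every choice of $m$ maturities in $[\Delta^3,1]$,*

$$\mathcal R(\mathcal G(\Xi_d))\ge c\big(\sqrt\Delta+\Delta^{2-r}\big),\qquad \mathcal R(\mathcal G(\Xi^\beta))\ge c\big(\Delta^{2\beta/(4\beta+1)}+\Delta^{2-r}\big).$$

*The maturities of Corollaries 1 and 2, together with one for which $H(T)\le\Delta$, attain these bounds up to constants.*

Thus the rate $\sqrt\Delta$ is attainable over $\mathcal G(\Xi_d)$ exactly when $r\le3/2$, and it requires maturities of different orders of magnitude.

## 5. Proofs

### 5.1. Notation and Auxiliary Results

Set $P_\tau(k)=e^{-k}\kappa_\tau(k)$ and $U_\tau(k)=P_\tau(k)+\tau e^{-|k|}$. By A5, $Y_{ij}$ has mean $P_{T_i}(k_j)$, and $\mathbb EY_{ij}^4\le CU_{T_i}(k_j)^4$.

We have $P_\tau(k)=\mathbb E^{\mathbb Q}(1-e^{x_\tau-k})^+$ for $k\le0$, and $P_\tau(k)=\mathbb E^{\mathbb Q}(e^{x_\tau-k}-1)^+$ for $k\ge0$. Hence $P_\tau$ and $U_\tau$ decrease as $k$ moves away from $0$ in either direction. Since $(1-e^z)^2\le\phi(z)$ for $z\le0$, identity (2.2) gives

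$$\int U_\tau(k)\,dk\le C\tau,\qquad U_\tau(0)\le C\sqrt\tau.\tag{5.1}$$

We write $Dg=g''-g'$, so that $D\phi=2$. For $h\le1$ and $l=0,1,2$ we have $|f_h^{(l)}|\le Ch^{2-l}$. For $y\le1$,

$$\int_{|z|\le y}z^2\,\nu_s(dz)\le y^{2-r}\Gamma_s,\qquad\int_{|z|>y}|z|\,\nu_s(dz)\le C(1\vee y^{1-r})\Gamma_s.\tag{5.2}$$

The function $H$ increases on $(0,1]$, and (3.1) implies $h\ge12\Delta$ and $h^2\ge T$.

**Lemma 1.** *Suppose A1, A3, A4 and (3.1) hold. Then $|a_j(\phi)|+|a_j(g_h)|\le C\Delta e^{-k_j}$ and $a_j(\phi)\ge c\Delta e^{-k_j}$. Also $a_j(g_h)=0$ when $|k_j|\le h-\Delta$. For $\tau\in(0,1]$,*

$$\Big|\sum_ja_j(\phi)\kappa_\tau(k_j)-\tau\overline\xi(\tau)\Big|\le C(\Delta^2+\Delta\tau),\tag{5.3}$$

$$\Big|\sum_ja_j(g_h)\kappa_\tau(k_j)-\mathbb E^{\mathbb Q}g_h(x_\tau)\Big|\le C\big(\Delta^2\,\mathbb Q(|x_\tau|>h/2)+\Delta\tau\big).\tag{5.4}$$

*If $\tau\ge\Delta^2$, then*

$$\frac{\Delta^2}{\tau^2}\sum_jU_\tau(k_j)^2\le C\frac{\Delta}{\sqrt\tau}.\tag{5.5}$$

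**Proof.** Let $g$ be $\phi$ or $g_h$, and put $G(K)=g(\ln K)$. Then $G''(e^k)=e^{-2k}Dg(k)$ and $|Dg|\le C$. The weight $a_j(g)$ is the integral of $G''$ against the hat function of height one at $e^{k_j}$, supported on $[e^{k_{j-1}},e^{k_{j+1}}]$. This gives the claims on the weights.

Let $G^\Delta$ interpolate $G$ linearly at the strikes, and continue it linearly beyond the extreme ones. Subtracting from $G^\Delta$ the option payoffs with weights $a_j(g)$ leaves an affine function. All these payoffs vanish at $K=1$, and $\mathbb E^{\mathbb Q}X_\tau=1$. Therefore

$$\sum_ja_j(g)\kappa_\tau(k_j)=\mathbb E^{\mathbb Q}G^\Delta(X_\tau)-G^\Delta(1).$$

Within the strike range, $|G^\Delta-G|\le C\Delta^2$. For $g=g_h$, both functions vanish when $|\ln K|\le h/2$. On the extreme cells and beyond them, $G=\phi\circ\ln$ is convex and increases away from the money. So $0\le G^\Delta\le G$ outside the range. By A4 and A1,

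$$\mathbb E^{\mathbb Q}\big[\phi(x_\tau)1_{\{x_\tau\notin[k_1,k_N]\}}\big]\le\Delta\,\mathbb E^{\mathbb Q}\big[e^{p|x_\tau|}\phi(x_\tau)\big]\le R\Delta\tau.$$

Since $G(1)=0$, this proves (5.3) and (5.4).

By monotonicity, $\sum_jU_\tau(k_j)\le2U_\tau(0)+(\eta\Delta)^{-1}\int U_\tau$. With (5.1) this gives $\sum_jU_\tau(k_j)^2\le C(\tau+\tau^{3/2}/\Delta)$, and (5.5) follows. ∎

**Lemma 2.** *Suppose A1, A2 and (3.1) hold. There is a measure $\Lambda$ with $\int|z|^r\Lambda(dz)\le C$ such that, for $s\le T$ and $y\in[h/2,1]$,*

$$\mathbb Q(|x_s|>y)\le CT\int\Big(1\wedge\frac{z^2}{y^2}\Big)\Lambda(dz)\le CTy^{-r}.$$

**Proof.** Let $\overline\nu=T^{-1}\int_0^T\mathbb E^{\mathbb Q}\nu_u\,du$. Let $\Lambda$ be $\overline\nu$ plus an atom of mass $h^{-r}$ at $h$ and a unit atom at $1$. Then $\int|z|^r\Lambda(dz)\le C$ by A1.

A jump of absolute size above $y$ occurs by time $T$ with probability at most $T\,\overline\nu(|z|>y)$. If there is none, then $x_s=M^1_s+M^2_s+M^3_s-A_s$, where

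$$M^1_s=\int_0^s\sqrt{V_u\wedge R}\,dW_u,\qquad M^2_s=\int_0^s\big(\sqrt{V_u}-\sqrt R\big)^+dW_u,$$

$$M^3_s=\int_0^s\!\!\int_{|z|\le y}z\,\widetilde\mu(du,dz),\qquad A_s=\int_0^s\Big(\frac{V_u+J_u}2+\int_{|z|>y}z\,\nu_u(dz)\Big)du.$$

The exponential martingale inequality and (3.1) give

$$\mathbb Q(|M^1_s|>y/4)\le2e^{-h^2/(128RT)}\le T.$$

By A2, $\mathbb E^{\mathbb Q}(M_s^2)^2\le\int_0^T\mathbb E^{\mathbb Q}(V_u-R)^+du\le RTh^{2-r}$. Next, $\mathbb E^{\mathbb Q}(M^3_s)^2\le T\int_{|z|\le y}z^2\,\overline\nu(dz)$. By A1, (5.2) and $T\le h^2$,

$$\mathbb E^{\mathbb Q}A_s^2\le CT^2(1\vee h^{2-2r})\le CTh^{2-r}.$$

Apply Chebyshev's inequality to the last three terms, and note that $h^{2-r}/y^2\le4h^{-r}(1\wedge h^2/y^2)$. This gives the first bound. The second follows from $1\wedge(z/y)^2\le|z/y|^r$. ∎

The next lemma is the reason why the factor $T^{-1/4}$ disappears.

**Lemma 3.** *Suppose A1–A4 and (3.1) hold. Then*

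$$U_T(\pm h/2)\le CT(1\vee h^{1-r}),\qquad\frac{\Delta^2}{T^2}\sum_{|k_j|>h-\Delta}U_T(k_j)^2\le C\big(\Delta+h^{4-2r}\big).$$

**Proof.** By (5.1) and monotonicity, $U_T(\pm1)\le CT$, and hence $\int_{|k|>1}U_T^2\le CT^2$.

For $0<k\le1$ we have $\kappa_T(k)=\kappa_T(1)+\int_k^1e^y\,\mathbb Q(x_T>y)\,dy$, and the analogous formula holds for puts. Put $z_*=|z|\wedge1$. Lemma 2 then gives

$$U_T(k)\le CT\Big(1+\int\Big(z_*\wedge\frac{z_*^2}{|k|}\Big)\Lambda(dz)\Big),\qquad h/2\le|k|\le1.\tag{5.6}$$

Since $z_*\wedge(z_*^2/h)\le(1\vee h^{1-r})z_*^r$, the first claim follows. Moreover,

$$\int_{h/2}^\infty\Big(z_*\wedge\frac{z_*^2}k\Big)^2dk\le2\Big(z_*^3\wedge\frac{z_*^4}h\Big)\le2(1\vee h^{3-2r})\,z_*^{2r}.$$

Minkowski's integral inequality, applied to (5.6), now yields

$$\int_{|k|\ge h/2}U_T(k)^2\,dk\le CT^2(1\vee h^{3-2r}).$$

Because $h-2\Delta\ge h/2$, monotonicity bounds the sum in the lemma by $(\eta\Delta)^{-1}$ times this integral. It remains to note that $\Delta h^{3-2r}\le h^{4-2r}$. ∎

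**Lemma 4.** *Suppose A1–A5 and (3.1) hold. Then $|\mathbb E\widehat J-J_0|\le C(h^{2-r}+\Delta)$.*

**Proof.** Write $f=f_h$ and

$$I_s(x)=\int\big[f(x+z)-f(x)-f'(x)(e^z-1)\big]\,\nu_s(dz).$$

Itô's formula gives

$$\mathbb E^{\mathbb Q}f(x_T)=\int_0^T\mathbb E^{\mathbb Q}\big[\tfrac12V_s\,Df(x_s)+I_s(x_s)\big]\,ds.$$

The local martingale part has mean zero, because $f$ is bounded and the integrand is dominated by $C(V_s+\Gamma_s)$.

We have $|\frac12Df(x)-1|\le C1_{\{|x|>h\}}$. By Lemma 2 and A2,

$$\mathbb E^{\mathbb Q}\big[V_s1_{\{|x_s|>h\}}\big]\le R\,\mathbb Q(|x_s|>h)+\mathbb E^{\mathbb Q}(V_s-R)^+\le Ch^{2-r}.$$

We claim that also $|\mathbb E^{\mathbb Q}I_s(x_s)|\le Ch^{2-r}$.

Let $r\ge1$. The integrand of $I_s$ is bounded by $Cz^2$ for $|z|\le h$, and by $Ch(h+|z|+\phi(z))$ for $|z|>h$. In both cases it is at most $Ch^{2-r}(|z|^r\vee\phi(z))$, and the claim follows from A1.

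Let $r<1$. Then $|f(x+z)-f(x)|\le C(h|z|\wedge h^2)\le Ch^{2-r}|z|^r$, so it suffices to bound $\mathbb E^{\mathbb Q}[f'(x_s)b_s]$. By A2,

$$\mathbb E^{\mathbb Q}|f'(x_s)(b_s-b_0)|\le ChT^{(1-r)/2}\le Ch^{2-r}.$$

Since $X$ is a martingale, $\mathbb E^{\mathbb Q}\phi'(x_s)=0$. Hence $\mathbb E^{\mathbb Q}f'(x_s)=-\mathbb E^{\mathbb Q}g_h'(x_s)$. We have $|g_h'(x)|\le C\big((|x|\wedge1)+\phi(x)\big)1_{\{|x|>h\}}$, so Lemma 2 and (2.2) give

$$|\mathbb E^{\mathbb Q}f'(x_s)|\le CT\Big(h^{1-r}+\int_h^1y^{-r}dy+1\Big)\le CT\le Ch^{2-r}.$$

As $|b_0|\le C$ by A1, the claim follows.

Subtracting the formula for $f$ from (2.2), we obtain

$$\Big|\mathbb E^{\mathbb Q}g_h(x_T)-\int_0^T\mathbb E^{\mathbb Q}J_s\,ds\Big|\le CTh^{2-r}.$$

By A2, the integral can be replaced with $TJ_0$. Finally, (5.4) and Lemma 2 show that $\mathbb E\widehat J$ differs from $T^{-1}\mathbb E^{\mathbb Q}g_h(x_T)$ by at most $C(\Delta^2h^{-r}+\Delta)\le C(h^{2-r}+\Delta)$. ∎

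### 5.2. Proof of Theorem 1

Lemmas 1 and 3 give $\operatorname{Var}\widehat J\le C(\Delta+h^{4-2r})$. With Lemma 4, this proves the first bound.

If $T_i\ge\Delta^2$, then (5.3) and (5.5) give $\mathbb E(\widehat Q_i-\overline\xi(T_i))^2\le C/n_i$, and clipping does not increase the error. If $T_i<\Delta^2$, then $n_i=1$ and the clipped error is at most $\rho$. Hence $\mathbb E\|\widehat Q^c-\overline\xi\|^2\le C$.

By the choice of $\widehat\xi$, the difference $g=\widehat\xi-\xi$ satisfies $\|\overline g\|\le2\|\widehat Q^c-\overline\xi\|+1$. So (3.2) gives

$$|\widehat\xi(0)-\xi(0)|\le\omega\big(2\|\widehat Q^c-\overline\xi\|+1\big),$$

and $\mathbb E(\widehat\xi(0)-\xi(0))^2\le C\omega^2$. Inserting in (3.2) two constants that differ by $\sqrt\Delta$ shows that $\omega\ge\sqrt{\Delta/m}$. The second bound now follows from $V_0=\xi(0)-J_0$. ∎

### 5.3. Proofs of Corollaries 1 and 2

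For Corollary 1, let $g$ be a difference of two curves in $\Xi_d$. It solves $\Pi(d/ds)g=0$ for a real monic $\Pi$ of degree $n=2d$ with roots of modulus at most $\rho$. We claim that

$$|g(0)|\le C\max_i|\overline g(T_i)|,\tag{5.7}$$

where the maximum is over the $n$ fixed maturities. These have $n_i\ge c/\Delta$, so (5.7) gives $\omega\le C\sqrt\Delta$, and Theorem 1 applies.

The pairs formed by such a polynomial and a unit vector of initial values make up a compact set. The solution depends continuously on the pair. It therefore suffices to show that a solution whose $n$ averages vanish is identically zero.

Such a solution has $n$ distinct zeros in $[0,\tau_0]$, where $\tau_0=1/(3d\rho)$. By Rolle's theorem, each $g^{(l)}$ with $l<n$ has a zero there. Thus $\|g^{(l)}\|_\infty\le\tau_0^{\,n-l}\|g^{(n)}\|_\infty$ on $[0,\tau_0]$. The differential equation then gives

$$\|g^{(n)}\|_\infty\le\big((1+\rho\tau_0)^n-1\big)\|g^{(n)}\|_\infty\le(e^{2/3}-1)\|g^{(n)}\|_\infty.$$

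Since $e^{2/3}<2$, we get $g=0$. If the roots are real, a nonzero solution has at most $n-1$ real zeros, so the restriction to $[0,\tau_0]$ is not needed.

For Corollary 2, let $g$ be a difference of two curves in $\Xi^\beta$. Up to an error of at most $Ct^\beta$, $\overline g(t)$ is a polynomial of degree below $d$ with constant term $g(0)$. Therefore

$$\Big|g(0)-\sum_{l=1}^d(-1)^{l-1}\binom dl\overline g(l\tau)\Big|\le C\tau^\beta.$$

It follows that $\omega\le C(\tau^\beta+\sqrt\Delta\,\tau^{-1/4})\le C\Delta^{2\beta/(4\beta+1)}$. ∎

### 5.4. Proof of Theorem 2

In this proof, constants may depend on the fixed model. The condition on the weights gives $v^2\ge c\Delta$. By (5.3), Lemma 4, (3.3) and $\Delta^2/T_2\to0$, we have $\mathbb E\widehat V^w-V_0=o(v)$.

Put $u_{ij}=|c_{ij}|\,U_{T_i}(k_j)$ and

$$u^*=\max_i\Big[\max_j|c_{ij}|\cdot\max_{j:\,c_{ij}\ne0}U_{T_i}(k_j)\Big].$$

Lemmas 1 and 3, together with (5.1) and (3.3), give

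$$\sum_{i,j}u_{ij}^2\le Cv^2,\qquad u^*\le C\Big(\max_{i\ge2}\frac{|w_i|\Delta}{\sqrt{T_i}}+\Delta+h^{2-r}\Big)=o(v).$$

Consequently $\sum_{i,j}u_{ij}^4=o(v^4)$.

We next show that $S^2=\operatorname{Var}\widehat V^w\ge cv^2$. Let $\tau\downarrow0$ and split the jump martingale in (2.1) at the size $\sqrt\tau$. By (5.2), the small jumps have variance $O(\tau^{2-r/2})$, and the large ones have $L^1$ norm $O(\tau\vee\tau^{(3-r)/2})$. Both parts, and the drift, are therefore $o_p(\sqrt\tau)$. Right-continuity of $V$ and A1 then give $x_\tau/\sqrt\tau\Rightarrow N(0,V_0)$. Hence, for $\tau$ below some $\tau_1\in(0,1]$,

$$P_\tau(\pm\sqrt\tau)\ge(1-e^{-\sqrt\tau})\,\mathbb Q(\pm x_\tau>2\sqrt\tau)\ge c\sqrt\tau.$$

Option prices increase with maturity. So $P_\tau(k)\ge c\sqrt\tau$ for all $\tau\le1$ and $|k|\le\sqrt{\tau_1\tau}$. For $\tau=T_i$ with $i\ge2$, this interval contains at least $c\sqrt{T_i}/\Delta$ strikes, and $|c_{ij}|\ge c|w_i|\Delta/T_i$. The lower bound on the error variances now gives $S^2\ge cv^2$. By Lyapunov's theorem, $(\widehat V^w-V_0)/S\Rightarrow N(0,1)$. Also $S^2\le Cv^2$, which gives the rate.

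It remains to treat the variance estimator. By independence,

$$\mathbb E\,\widehat{\mathrm{Avar}}-S^2=\sum_{i,j}c_{ij}^2\,P_{T_i}(k_j)\big(P_{T_i}(k_j)-P_{T_i}(k_{j'})\big).$$

The differences are nonnegative and telescope on each side of the money. The sum is thus at most $2m(u^*)^2=o(v^2)$. Each summand of $\widehat{\mathrm{Avar}}$ has second moment at most $Cu_{ij}^4$ and is independent of all but two of the others. So $\operatorname{Var}\widehat{\mathrm{Avar}}=o(v^4)$, and $\widehat{\mathrm{Avar}}/S^2\to1$ in probability. ∎

### 5.5. Proof of Theorem 3

The upper bound in (i) is Theorem 1 with $h=12\sqrt R\,h_0$. If this $h$ exceeds $1$, the estimator $0$ suffices. The lower bounds use pairs of models, indexed by $0$ and $1$.

*Step 1: reduction to two points.* Under (4.1), $\widehat\kappa_{ij}+T_ie^{-2|k_j|}=\varsigma_{ij}(1+Z_{ij})$. This is a scale family, and its Fisher information for $\ln\varsigma_{ij}$ equals $3$. Put

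$$\mathcal D^2=\sum_{i,j}\big(\ln\varsigma^1_{ij}-\ln\varsigma^0_{ij}\big)^2.$$

The squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_0})^2$ between the two laws of the data is then at most $\frac34\mathcal D^2$. Their total variation distance is at most $\mathcal D$. If $\mathcal D\le1/2$, every test between them errs with probability at least $1/4$ under one of the two. By the usual reduction from estimation to testing [20, Chapter 2],

$$\mathcal D\le\tfrac12\quad\Longrightarrow\quad\mathcal R(\mathcal G)\ge\tfrac14|V_0^1-V_0^0|\tag{5.8}$$

for every class $\mathcal G$ containing both models.

In all models below, $V$ and $\Gamma$ are bounded by constants depending only on $\rho$, and the jumps have size at most $1$. Since $e^{p|x|}\phi(x)\le C(\cosh((p+2)x)-1)$, they satisfy A1 when $R$ is large. Assumption A2 is immediate except in Step 5, where we check it.

The Black–Scholes out-of-the-money price with total variance $\theta$ is $B(\theta,k)=\int_0^\theta B'(t,k)\,dt$, where

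$$B'(\theta,k)=\frac1{2\sqrt{2\pi\theta}}\exp\Big(\frac k2-\frac{k^2}{2\theta}-\frac\theta8\Big).$$

We have $B'(t,k)\ge e^{-1/2}B'(\theta,k)$ whenever $0\le1-t/\theta\le1/(2+2k^2/\theta)$. Integrating over these $t$ gives

$$\theta B'(\theta,k)\le4(1+k^2/\theta)\,B(\theta,k).\tag{5.9}$$

*Step 2: the term $\omega$.* Let $\varepsilon\in(0,1)$. Take a pair in (3.2) whose ratio is at least $\omega/2$, and move $\xi^1$ towards $\xi^0$ along the segment joining them. By convexity, this gives curves in $\Xi$ with

$$\|\overline{\xi^1}-\overline{\xi^0}\|\le\varepsilon,\qquad|\xi^1(0)-\xi^0(0)|\ge\varepsilon\omega/2.$$

Model $l$ has no price jumps, and $V_s=\xi^l(s)$ before a time $s_0>0$. At $s_0$ a coin independent of $W$ is tossed. With probability $q=1/(8\rho^2)$, the variance is $4\rho$ from then on. Otherwise it is

$$v^l(s)=\frac{\xi^l(s)-4\rho q}{1-q}\in\Big[\frac1{2\rho},2\rho\Big].$$

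The forward variance curve of this model is $\xi^l$. As $s_0\downarrow0$, its option prices converge to

$$qB(4\rho\tau,k)+(1-q)B\big(\tau\overline{v^l}(\tau),k\big).$$

Both limits are at least $q\int_{3\rho\tau}^{4\rho\tau}B'(t,k)\,dt\ge c\sqrt\tau\,e^{k/2-k^2/(6\rho\tau)}$. They differ by at most

$$C\,|\overline{\xi^1}(\tau)-\overline{\xi^0}(\tau)|\,\sqrt\tau\,e^{k/2-k^2/(4\rho\tau)}.$$

There are finitely many quotes, so

$$\lim_{s_0\downarrow0}\mathcal D^2\le C\sum_i|\overline{\xi^1}(T_i)-\overline{\xi^0}(T_i)|^2\sum_je^{-k_j^2/(6\rho T_i)}\le C\varepsilon^2.$$

Choose $\varepsilon$ small, and then $s_0$ small. By (5.8), $\mathcal R(\mathcal G(\Xi))\ge c\,\omega$.

*Step 3: proof of (ii).* Compare Black–Scholes models with variances $1$ and $1-\delta$, where $\delta\le1/2$. At maturity $\tau$ and log-strike $k$,

$$|\ln\varsigma^1-\ln\varsigma^0|\le\delta\sup_{\tau/2\le\theta\le\tau}\frac{\tau B'(\theta,k)}{B(\theta,k)+\tau e^{-2|k|}}.$$

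For $|k|\le6H(\tau)$, this is at most $C\delta\,\ell(\tau)$ by (5.9). For larger $|k|$ it is at most

$$C\delta\,\tau^{-1/2}e^{5|k|/2-k^2/(2\tau)}\le C\delta\,e^{-k^2/(8\tau)}.$$

Thus $\mathcal D^2\le C\delta^2\sum_in_i\ell(T_i)^{5/2}$, and (5.8) gives the first bound. The second holds because $n_i\ell(T_i)^{5/2}\le C/\Delta$ for $T_i\in[\Delta^3,1]$.

*Step 4: proof of (iii).* Put $L=\ln(1/\Delta)$, $\gamma=\iota/3$, $c_0=\gamma\eta/108$, and

$$y=c_0\big(h_0\wedge\Delta^{\iota+1/(5-2r)}\big),\qquad\delta=y^{2-r}\le\Delta^{3\gamma}.$$

By A4, one of the intervals $(0,\eta\Delta/3]$ and $[-\eta\Delta/3,0)$ contains no log-strike. We assume it is the first. In the other case, use jumps of size $-y$, replace $\alpha^+$ by $\alpha^-$ below, and exchange the roles of positive and negative $k$.

Model $0$ is Black–Scholes with variance $1$. Model $1$ has diffusive variance $1-\delta$ and jumps of size $y$ arriving at the rate $\delta/\phi(y)$. Both have $\xi\equiv1$ and bounded $\Gamma$. We show that $\mathcal D\to0$, uniformly in the maturities.

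Write $\mathbb E^{\mathbb Q}e^{\zeta x_\tau}=e^{\tau\psi_l(\zeta)}$ in model $l$, so that $\psi_0(\zeta)=\zeta(\zeta-1)/2$. The identity

$$e^{\zeta y}-1-\zeta(e^y-1)=\zeta(\zeta-1)\int_0^ye^{\zeta t}(e^{y-t}-1)\,dt$$

shows that, for a probability measure $M$ on $[0,y]$,

$$\psi_1(\zeta)-\psi_0(\zeta)=\delta\,\psi_0(\zeta)\int(e^{\zeta t}-1)\,M(dt).$$

The Fourier formula for call prices [4] and put–call parity give

$$\kappa^1_\tau(k)-\kappa^0_\tau(k)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\tau\psi_1(\zeta)}-e^{\tau\psi_0(\zeta)}}{\zeta(\zeta-1)}\,e^{(1-\zeta)k}\,du,\qquad\zeta=\tfrac12+\alpha+\mathrm iu,$$

for $\alpha>1/2$. The integrand is entire in $\zeta$ and has Gaussian decay in $u$. The formula therefore holds for every real $\alpha$.

Call $\alpha$ *admissible* if $\tau\alpha^2\le36L$ and $\alpha^+y\le\gamma L$. For admissible $\alpha$,

$$|\psi_1(\zeta)-\psi_0(\zeta)|\le C\delta\Delta^{-\gamma}\,|\zeta(\zeta-1)|\,(1\wedge y|\zeta|).$$

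Since $L\delta\Delta^{-\gamma}\le C$ and $\delta\le1/2$, we also have

$$\tau\,\mathrm{Re}\,\psi_l(\zeta)\le\tau\psi_l(\tfrac12+\alpha)-\frac{\tau u^2}4\le\frac{\tau\alpha^2}2+C-\frac{\tau u^2}4.$$

Integrating over $u$ gives

$$|\kappa^1_\tau(k)-\kappa^0_\tau(k)|\le C\,E_\tau\sqrt\tau\,\exp\Big(\frac k2-\alpha k+\frac{\tau\alpha^2}2\Big),\qquad E_\tau=\delta\Delta^{-\gamma}\Big(1\wedge y\sqrt{L/\tau}\Big)\le1.\tag{5.10}$$

Call a maturity $\tau$ *long* if $y\le(\gamma/6)\sqrt{\tau L}$. We have $H(T)\le2\sqrt{\tau L}$ and $2c_0\le\gamma/6$. So if $\tau$ is not long, then $y\le c_0\Delta$. Each quote falls into one of three cases.

1. Suppose $\tau$ is long or $k\le0$, and $|k|\le6\sqrt{\tau L}$. Then $\alpha=k/\tau$ is admissible. By (5.10) and (5.9),
$$|\kappa^1_\tau(k)-\kappa^0_\tau(k)|\le CE_\tau\,\tau B'(\tau,k)\le CLE_\tau\,\kappa^0_\tau(k).$$

2. Suppose $\tau$ is long or $k\le0$, and $|k|>6\sqrt{\tau L}$. Then $\alpha=6\,\mathrm{sgn}(k)\sqrt{L/\tau}$ is admissible, and $\alpha k\ge36L$.

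3. Suppose $\tau$ is not long and $k>0$. Then $\alpha=\gamma L/y$ is admissible. Since $k>\eta\Delta/3$ and $y\le c_0\Delta$, again $\alpha k\ge36L$.

In cases 2 and 3 we have $|\alpha|\ge14$ for small $\Delta$. The exponent in (5.10) is then at most $(k-\alpha k)/2\le-9L-3|k|$. As $\tau\ge\Delta^3$, the price difference is at most $C\Delta^7e^{-|k|}$ times the floor $\tau e^{-2|k|}$.

Case 1 contains at most $Cn_i\sqrt L$ strikes of maturity $T_i$, and $n_i(1\wedge y^2L/T_i)\le1+y\sqrt L/\Delta$. Hence

$$\sum_{i,j}\Big(\frac{\varsigma^1_{ij}}{\varsigma^0_{ij}}-1\Big)^2\le CL^3\Delta^{-2\gamma}\Big(y^{4-2r}+\frac{y^{5-2r}}\Delta\Big)+C\Delta^{13}\le CL^3\Delta^\gamma\to0.$$

So $\mathcal D\to0$, and (5.8) gives $\mathcal R(\mathcal G^L)\ge\delta/4$. The last inequality in (iii) holds because $\iota+1/(5-2r)<1$.

*Step 5: the term $H(T)^{2-r}$ for all $T$.* Put $\delta=H(T)^{2-r}/4\le1/4$. For $l=0,1$, define

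$$J^l_s=\delta\big(1+(-1)^l\cos(\pi s/T)\,1_{\{s\le T\}}\big),\qquad V^l_s=1-J^l_s.$$

Let the jumps have size $1$ and rate $J_s^l/\phi(1)$. Both models have $\xi\equiv1$. The function $H(s)^{2-r}$ increases and $H(s)^{2-r}/s$ decreases, so

$$|J^l_s-J^l_0|\le\pi\delta\,\frac{s\wedge T}T\le H(s)^{2-r}.$$

Since $b$ is a constant multiple of $J$, assumption A2 holds for large $R$.

The two processes have independent increments, and their integrated characteristics agree at every $\tau\ge T$. All observed option prices therefore coincide, while the spot variances differ by $2\delta$. By (5.8), $\mathcal R(\mathcal G(\Xi))\ge cH(T)^{2-r}$.

Steps 2, 4 and 5 give the lower bounds $c\,\omega$, $c\Delta^{2-r}$ and $cH(T)^{2-r}$. Together they prove (i). ∎

### 5.6. Proof of Corollary 3

For (a), suppose first that $T\ge\Delta^{2/(5-2r)}$. Then $h_0\ge\Delta^{1/(5-2r)}$, and the claim follows from Theorem 3(iii) with a smaller $\iota$. Otherwise every $n_i$ is at most $C\Delta^{-(4-2r)/(5-2r)}$. Theorem 3(ii) then gives the bound $c\,\Delta^{(2-r)/(5-2r)}|\ln\Delta|^{-5/4}$, which suffices.

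For (b), the bound for $\Xi_d$ follows from parts (ii) and (iii) of Theorem 3. The class $\Xi^\beta$ is convex, so by part (i) it is enough to bound $\omega$ from below.

Take a smooth $F$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $F(0)=1$ and $\int_0^1F=0$. Put $\tau=\Delta^{2/(4\beta+1)}$ and $g(s)=c\,\tau^\beta F(s/\tau)$. For small $c$, both $1$ and $1+g$ belong to $\Xi^\beta$. Since $\overline g(t)=0$ for $t\ge\tau$,

$$\|\overline g\|^2\le Cm\,\tau^{2\beta+1/2}/\Delta=Cm.$$

Hence $\omega\ge c\,\tau^\beta=c\,\Delta^{2\beta/(4\beta+1)}$ for every choice of the $m$ maturities. Attainment follows from Corollaries 1 and 2 with $h_0=\Delta$. ∎
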